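# A sharp comparison of multi-block and two-block alternating direction methods for average consensus on irregular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-block alternating direction method (ADM) with parallel splitting has two parameters. On average consensus it contains the usual two-block ADM as a one-parameter subfamily. This article asks how much the second parameter can gain. We measure speed by one minus the asymptotic convergence factor, with the best constant parameters. Over connected simple graphs whose largest degree is at most an integer $R$ times the smallest, the supremum of the gain lies between $(R-1)/32$ and $15R$. For every $R\ge34$ there is such a graph on which the multi-block factor is exactly $1/2$, while the two-block factor exceeds $1-16/(R-1)$ for every penalty. The same ratio limits how far either method can exceed the square-root law: over such graphs with eigengap at most $\gamma$, the largest speed is of order $\min\{1,R\sqrt\gamma\}$. We also give explicit networks with $L$ agents and eigengap $O(1/L)$ on which the two-block ADM has factor below $1/\sqrt2$ and a Jordan block of size at least $4\sqrt L-4$. All the fast networks are specially designed and are run with exactly matched parameters.

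## 1 Introduction

In a networked multi-agent system, every iteration of a decentralized algorithm costs a round of communication. It therefore matters how the convergence rate depends on the network and on the parameters. The basic test is *average consensus*, in which $L$ agents solve

$$\min_x\ \sum_{i=1}^L \tfrac12(x-b_i)^2, \tag{1}$$

and only agent $i$ knows $b_i$.

Ling, Tao, Yin and Yuan [1] proposed a multi-block ADM with parallel splitting (MB-ADM), with parameters $\mu$ and $\beta$. They showed that on (1) the choice $\mu=2\beta=c$ gives the two-block ADM (TB-ADM) with penalty $c$. In their simulations the ratio $\beta/\mu=0.9$ gave a modest improvement, and the largest Jordan block of the iteration often had size one. These observations raise a question. *If both methods are tuned optimally, how much faster than TB-ADM can MB-ADM be?*

### Related study

Erseghe et al. [2] analyzed the two-block ADM for averaging through its spectrum. Linear rates for strongly convex costs appear in [3–5]. They are guarantees for classes of costs, and they do not limit how fast a particular instance can be. Iutzeler et al. [6] express the exact rate as a spectral radius. They find the optimal factor $1/2$ for a centralized network and $1-\pi/L+o(1/L)$ for a ring. Teixeira et al. [7] optimize the parameters after a suitable scaling of the problem. For a different objective, which is a sum over edges, França and Bento [8] prove a square-root speedup over gradient descent, with a converse that weakens on irregular graphs. He, Ma and Yuan [9] show that the proximal term in parallel splitting may be indefinite, as it can be in MB-ADM when $\beta>\mu/2$. To our knowledge, no previous work determines the largest gain of MB-ADM over TB-ADM, or the largest speed of either method for a given eigengap and degree ratio.

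Our constructions build on two earlier ideas.

- On a tree, one may give each edge a penalty equal to the total curvature of the subtree behind it. Zhang, Kleijn and Heusdens [10] showed that the Peaceman–Rachford form of the method then terminates finitely. Sinha and de Sturler [11] computed the resulting ADM error for a single source. Those results use a separate penalty on each edge. We realize the same matching on unweighted graphs with uniform parameters, and for every rational ratio $\beta/\mu\in[1/2,1]$.
- Castro and Cox [12] showed that nonuniform damping can make a vibrating string decay arbitrarily fast. Nonuniform degrees play that role here.

### Our contribution

Let $R$ be the ratio of the largest degree to the smallest, and let $\gamma$ be the eigengap. For problem (1) with constant parameters we prove the following.

1. On every connected graph, the optimal speed of MB-ADM is at most $15R$ times that of TB-ADM, and at most $R\sqrt{8\gamma}$ (Proposition 1).
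2. The first bound is sharp up to a constant factor. Moreover, no fixed ratio $\beta/\mu$ is within a constant factor of optimal on all graphs (Proposition 2 and Corollary 1).
3. The second bound is sharp up to a constant factor, already for TB-ADM, whenever it is below one (Proposition 3).
4. On an explicit family with diameter of order $\sqrt L$, the convergence factor of TB-ADM stays below $1/\sqrt2$. Its largest Jordan block has size twice the diameter (Proposition 4).

### Paper organization

Section 2 formulates the iteration. Section 3 constructs layered networks. Section 4 states the rate results, and Section 5 treats the explicit family. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem formulation and the two ADMs

### Problem formulation

Let $\mathcal G$ be a connected simple graph on $L\ge2$ agents. Write $A$ for its adjacency matrix, $D=\operatorname{diag}(d_i)$ for its degree matrix, and $\Lambda=D-A$ for its Laplacian. Let $\delta$ and $\Delta$ be the smallest and largest degrees, and let $\sigma_2$ be the second smallest eigenvalue of $\Lambda$. The *degree ratio* and the *eigengap* are

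$$R=\Delta/\delta,\qquad \gamma=\sigma_2/\Delta\in(0,2].$$

Put $M=2\mu D$ and $K=2\beta\Lambda$, where $\mu,\beta>0$. On problem (1), MB-ADM starts from $x(0)=\lambda(0)=0$ and iterates

$$(I+M)x(t+1)=b-2\lambda(t)+(M-K)x(t),\qquad \lambda(t+1)=\lambda(t)+\beta\Lambda x(t+1).$$

TB-ADM is the case $(\mu,\beta)=(c,c/2)$.

### State transition equation

Eliminating $\lambda$ gives

$$(I+M)x(t+1)=(I+2M-2K)x(t)-(M-K)x(t-1),\qquad t\ge1.$$

Let $\Phi$ be the $2L\times2L$ companion matrix of this recursion. Its eigenvalues, with multiplicity, are the roots of $\det\chi(z)$, where

$$\chi(z)=z(z-1)I+(z-1)^2M+(2z-1)K. \tag{2}$$

The geometric multiplicity of an eigenvalue $z$ is $\dim\ker\chi(z)$. The eigenvalue $1$ is simple [1]. The *convergence factor* $\rho=\rho(\mu,\beta)$ is the largest modulus of the other eigenvalues. We write $\kappa$ for the size of the largest Jordan block of $\Phi$.

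The recursion gives $\sum_t x(t)z^{-t}=z\chi(z)^{-1}b$. The residue of $\chi^{-1}$ at $1$ is $\mathbf 1\mathbf 1^T/L$. Thus, if $x^*$ is the vector with all entries equal to the average of $b$, then

$$x(t)-x^*=\frac1{2\pi i}\oint_{|z|=r}z^t\chi(z)^{-1}b\,dz\qquad(\rho<r<1). \tag{3}$$

Every nonzero eigenvalue is a pole of $z\chi(z)^{-1}b$ for almost every $b$. Hence $\rho$ is the actual asymptotic factor for almost all data. The *optimal speeds* of the two methods are

$$g_M=\sup_{\mu,\beta>0}\bigl(1-\rho(\mu,\beta)\bigr),\qquad g_T=\sup_{c>0}\bigl(1-\rho(c,c/2)\bigr).$$

### A symmetric matrix polynomial

For $s\geq0$ define

$$Q(s)=(1+s)^2\chi\Bigl(\frac1{1+s}\Bigr)=(1-s^2)K+s^2M-sI. \tag{4}$$

We locate real eigenvalues by counting inertia, a classical technique for symmetric matrix polynomials [13].

**Lemma 1.** *Suppose that $s>0$ and $\rho<1/(1+s)$, as is the case when $0<s\le1-\rho$. Then $Q(s)$ has one negative eigenvalue and $L-1$ positive eigenvalues.*

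*Proof.* The matrix $Q(s')$ is nonsingular for $0<s'\le s$, so its inertia is constant on that interval. For small $s'$, the $L-1$ positive eigenvalues of $Q(0)=K$ remain positive. Also $\mathbf 1^TQ(s')\mathbf 1=-s'L+O(s'^2)<0$. ∎

## 3 Layered networks

### Profiles and their realization

A *profile* consists of a number of arms $m\in\{1,2\}$, an integer $n\ge2$, and rational numbers

$$0\le w_0<w_1<\dots<w_n,\qquad 0<h_{n+1}<mw_n.$$

Its *skeleton* consists of $m$ copies of the path $1,2,\dots,n+1$, which share the node $n+1$. The edge $(k,k+1)$ has weight $w_k$. The number $w_0$ is not the weight of any edge. Node $k$ has mass $h_k$, where $h_k=w_k-w_{k-1}$ for $k\le n$.

Let $\omega_k$ be the total weight of the edges at node $k$, and put $a_k=\omega_k/h_k$. Thus

$$a_1=\frac{w_1}{w_1-w_0}\ge1,\qquad a_k=\frac{w_k+w_{k-1}}{w_k-w_{k-1}}>1\quad(2\le k\le n),\qquad a_{n+1}=\frac{mw_n}{h_{n+1}}>1.$$

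A subscript $0$ on $M$, $K$ or $\chi$ will refer to parameters $(\mu_0,\beta_0)$.

**Lemma 2 (realization).** *Fix a profile and a rational $\tau_0\in[1/2,1]$, and put*

$$\rho_0=\max\{1/2,\sqrt{1-\tau_0}\}.$$

*There are a connected simple graph, a number $\nu>0$, and parameters $\mu_0$ and $\beta_0=\tau_0\mu_0$ with the following properties.*

*(i) The agents form layers of sizes $\nu h_k$, one for each skeleton node. Distinct layers are joined only along skeleton edges. Every agent $i$ in layer $k$ has $2\mu_0d_i=a_k$.*

*(ii) The space $U$ of vectors that are constant on layers is invariant under $D$ and $A$. For $f\in U$, with sums over the skeleton edges,*

$$f^TM_0f=\nu\sum w_k(f_k^2+f_{k+1}^2),\qquad f^TK_0f=\frac\nu2\sum w_k(f_k-f_{k+1})^2.$$

*(iii) On $U^\perp$, the matrix $\chi_0(z)$ is nonsingular whenever $|z|\ge\rho_0$ and $z\ne1/2$.*

The proof is in the Appendix. It joins the layers by quasirandom graphs and places a fraction $1-1/(2\tau_0)$ of each agent's links inside its own layer.

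### Factorization on the layers

For arbitrary parameters, set

$$p=\mu/\mu_0,\qquad q=\beta/\beta_0,\qquad \alpha=ps^2+q(1-s^2),\qquad H=mw_n+h_{n+1}.$$

On each arm put $u_k=f_k-f_{k+1}$ and $v_k=f_k+f_{k+1}$. Summation by parts gives

$$\sum_{k=1}^n h_kf_k^2=\sum_{k=1}^n w_ku_kv_k+w_nf_{n+1}^2-w_0f_1^2.$$

Hence properties (i) and (ii) imply, for $f\in U$,

$$\frac{f^TQ(s)f}{\nu}=\sum_{\rm arms}\Bigl[\sum_{k=1}^n w_kE_k+sw_0f_1^2\Bigr]-sHf_{n+1}^2,\qquad E_k=\frac{\alpha u_k^2-2su_kv_k+ps^2v_k^2}{2}. \tag{5}$$

When $p=q=1$, we have $E_k=\frac12(u_k-sv_k)^2$. Let $\bar\chi(z)$ be the matrix of the form $\nu^{-1}f^T\chi_0(z)f$ in the coordinates $f_k$. With $\zeta=2z-1$, equations (4) and (5) give the polynomial identity

$$f^T\bar\chi(z)f=\sum_{\rm arms}\Bigl[\frac12\sum_{k=1}^n w_k(\zeta f_k-f_{k+1})^2+z(1-z)w_0f_1^2\Bigr]+z(z-1)Hf_{n+1}^2. \tag{6}$$

The roots of $\det\bar\chi$ are the eigenvalues of $\Phi$ on $U\oplus U$.

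**Lemma 3 (matching).** *Suppose that (i) and (ii) hold and that $w_0=0$. At $(\mu_0,\beta_0)$, the eigenvalues of $\Phi$ on $U\oplus U$ are $0$, $1$ and $1/2$. The last has algebraic multiplicity $2mn$ and geometric multiplicity $m$. In particular $\kappa\ge2n$.*

*Proof.* Let $B$ map $f$ to the list of all $\zeta f_k-f_{k+1}$, followed by $f_{n+1}$. This matrix is triangular, with determinant $\zeta^{mn}$. By (6),

$$\bar\chi(z)=B^T\operatorname{diag}\bigl((w_k/2),\ z(z-1)H\bigr)B. \tag{7}$$

So $\det\bar\chi$ is a nonzero constant times $z(z-1)(2z-1)^{2mn}$. Finally, $\chi_0(1/2)=(M_0-I)/4$, and exactly $m$ skeleton nodes have $a_k=1$. ∎

## 4 Convergence rate analysis

### Bounds for all networks

**Proposition 1 (speed limits).** *For average consensus on every connected simple graph,*

$$\frac{\sqrt\gamma}{5}\le g_T\le g_M\le R\sqrt{8\gamma}.$$

*Consequently $g_M\le15R\,g_T$. If at least two agents have the smallest degree, then $\rho(\mu,\beta)\ge1/2$ for all $\mu,\beta>0$.*

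**Remark 1.** The first inequality is the familiar square-root acceleration. We prove it only to make the constant explicit. Proposition 1 shows that the two methods have speeds of the same order on networks with a bounded degree ratio, in agreement with the simulations in [1]. The value $1/2$ is attained on the complete graph, with $2\mu(L-1)=2\beta L=1$.

### Comparison between MB-ADM and TB-ADM

The next result produces a network on which a prescribed ratio $\beta/\mu$ is fast, while all parameters outside an arbitrarily small neighborhood of one point are slow.

**Proposition 2 (a single fast tuning).** *Let $\tau_0\in[1/2,1]$ be rational, let $R\ge34$ be an integer, and let $\eta>0$. For every sufficiently large $n$ there are a connected simple graph and parameters $\mu_0$ and $\beta_0=\tau_0\mu_0$ with the following properties for average consensus.*

**Property 1.** *The degrees are $\delta$ and $R\delta$. The agents of degree $\delta$ number at least two and form a fraction less than $\eta$ of the network. The diameter is at least $2n$.*

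**Property 2.** *At $(\mu_0,\beta_0)$ we have $\kappa\ge2n$ and*

$$\tfrac12\le\rho\le\max\{\tfrac12,\sqrt{1-\tau_0}\}.$$

**Property 3.** *If $|\mu/\mu_0-1|\ge\eta$ or $|\beta/\beta_0-1|\ge\eta$, then*

$$\rho(\mu,\beta)>1-\frac{16}{R-1}.$$

**Corollary 1 (the value of the second parameter).** *For every integer $R\ge1$,*

$$\frac{R-1}{32}\le\sup\frac{g_M}{g_T}\le15R,$$

*where the supremum is over connected simple graphs with degree ratio at most $R$.*

*Proof.* The upper bound is in Proposition 1. The lower bound is trivial for $R\le33$. For $R\ge34$, apply Proposition 2 with $\tau_0=0.9$ and $\eta=0.1$. Then $g_M=1/2$. Every pair $(c,c/2)$ falls under Property 3, so $g_T\le16/(R-1)$. ∎

**Remark 2.** The comparison can also go against the ratio $0.9$. With $\tau_0=1/2$ and $\eta=0.1$, TB-ADM attains $\rho\le1/\sqrt2$. On the same network, MB-ADM with $\beta=0.9\mu$ has $\rho>1-16/(R-1)$ for every $\mu$. In the same way, any fixed ratio loses a factor of order $R$ on some network, because we may choose a different $\tau_0$.

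### Dependence on the eigengap

**Proposition 3 (the sharp square-root law).** *Let $R\ge1$ be an integer and let $\gamma_0>0$. Over all connected simple graphs with degree ratio at most $R$ and eigengap at most $\gamma_0$, both $\sup g_T$ and $\sup g_M$ lie between*

$$\tfrac16\min\{1,R\sqrt{\gamma_0}\}\qquad\text{and}\qquad3\min\{1,R\sqrt{\gamma_0}\}.$$

**Remark 3.** The factor $R$ persists as $\gamma_0\to0$ with $R$ fixed. It is not an effect of dividing $\sigma_2$ by $\Delta$. The same statement holds with the random-walk gap in place of $\gamma$. Indeed, that gap is at least $\gamma$, and the test vectors in the proof are supported on agents of degree $\Delta$. There is no conflict with the lower bound of Scaman et al. [14], which concerns worst-case networks and costs.

## 5 An explicit network

The networks above come from an existence argument and are very large. For TB-ADM there is also a small explicit family. Take $n+1$ layers of sizes

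$$1,\ 1,\ 2,\ 2,\ 3,\ 3,\ \dots,\qquad\text{that is, }h_k=\lceil k/2\rceil.$$

Join two agents exactly when they lie in consecutive layers. Graphs of this form are called antitrees [15].

**Proposition 4 (size-independent rate).** *For $n\ge3$, this graph has $L=\lfloor(n+2)^2/4\rfloor$ agents, diameter $n$ and eigengap $O(1/L)$. On average consensus, TB-ADM with $c=1/2$ satisfies*

$$\rho<1/\sqrt2,\qquad \kappa=2n\ge4\sqrt L-4,$$

$$\|x(t)-x^*\|_2\le2(n+1)^3\,4^n\,(3/4)^t\,\|b\|_2.$$

**Remark 4.** An error of $\varepsilon\|b\|_2$ is therefore reached in $O(n+\log(1/\varepsilon))$ iterations. The standard guarantee for Chebyshev-accelerated gossip is $\gamma^{-1/2}\log(1/\varepsilon)$, which here is at least of order $n\log(1/\varepsilon)$. On regular graphs, $\Phi$ splits into $2\times2$ blocks, so $\kappa\le2$. Large Jordan blocks thus require irregularity.

## 6 Conclusion

On average consensus, the degree ratio determines, up to absolute constants, the largest gain from the second parameter of MB-ADM. It also determines the largest gain of either method over the square-root law.

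These are extremal results. The networks are designed for the purpose, and the matching uses the equal curvatures in (1). Proposition 2 itself shows how sensitive the fast rate can be to the parameters. We make no claim of a large gain on typical networks or at moderate accuracy. The largest possible Jordan block on $L$ agents also remains open: we know only that its order lies between $\sqrt L$ and $L$.

## Appendix

### Proof of Lemma 2

*Regular graphs.* Fix a rational $e\in(0,1)$. Let $N$ tend to infinity through even integers for which $eN$ is an even integer. We claim that there is a simple $eN$-regular graph on $N$ vertices whose adjacency matrix $C$ satisfies $\|C-e\mathbf 1\mathbf 1^T\|=o(N)$.

Put each element of $\{1,\dots,N/2-1\}$ in a set $S$ independently with probability $e$. For $j\not\equiv0\pmod N$, the sum $\sum_{y\in S}\cos(2\pi jy/N)$ has expectation of modulus at most one. By Hoeffding's inequality and a union bound, some $S$ makes all these sums, and also $|S|-eN/2$, of size $O(\sqrt{N\log N})$. Add or remove that many elements so that $|S|=eN/2$. The circulant graph on $\mathbb Z_N$ with connection set $\pm S$ proves the claim. For $e=0$ use the empty graph.

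*Construction.* Multiplying the profile by a constant only changes $\nu$, so assume that the $h_k$ are integers. Define a symmetric matrix $W$ on the skeleton nodes as follows. Its off-diagonal entries are the edge weights, with zero for nonadjacent nodes, and $W_{kk}=(2\tau_0-1)\omega_k$. Row $k$ then sums to $2\tau_0\omega_k$.

Choose a rational $\varepsilon>0$ such that every $e_{kl}=\varepsilon W_{kl}/(h_kh_l)$ is less than one. For large admissible $N$, take matrices $C_{kl}=C_{lk}$ as above, with densities $e_{kl}$. Layer $k$ has $Nh_k$ agents. The $(k,l)$ block of $A$ is $J\otimes C_{kl}$, where $J$ is the $h_k\times h_l$ matrix of ones. This defines a simple graph.

Each agent in layer $k$ has $\varepsilon NW_{kl}/h_k$ neighbors in layer $l$. Its degree is therefore $2\tau_0\varepsilon Na_k$, and adjacent layers are joined by $\varepsilon N^2W_{kl}$ edges. Properties (i) and (ii) follow with

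$$\nu=N,\qquad \mu_0=\frac1{4\tau_0\varepsilon N},\qquad \beta_0=\frac1{4\varepsilon N}.$$

The matrix with constant blocks $e_{kl}$ annihilates $U^\perp$ and differs from $A$ by $o(N)$ in norm. Thus $2\beta_0A$ has norm $o(1)$ on $U^\perp$. In particular, $K_0=\tau_0M_0-2\beta_0A$ is positive definite on $U^\perp$ for large $N$. By (ii), its kernel in $U$ consists of the constant vectors. So the graph is connected.

*Property (iii).* We have $\chi_0(z)=\operatorname{diag}(\varphi_{a_k}(z))-(2z-1)2\beta_0A$, where

$$\varphi_a(z)=(1+a)z^2-\bigl(1+2a(1-\tau_0)\bigr)z+a(1-\tau_0). \tag{8}$$

For $a=1$, this equals $(2z-1)(z-1+\tau_0)$, and $0\le1-\tau_0<\rho_0$.

For $a>1$, nonreal roots satisfy $|z|^2=a(1-\tau_0)/(1+a)<\rho_0^2$. Real roots are nonnegative and have mean at most $1/2$. Since $\varphi_a(1/2)=(a-1)/4>0$, both are less than $1/2$.

Each of the finitely many rational functions $\varphi_{a_k}(z)/(2z-1)$ therefore has no zero in $|z|\ge\rho_0$, and it tends to infinity with $z$. Their moduli have a common positive lower bound there, independent of $N$. For large $N$, this bound exceeds the norm of $2\beta_0A$ on $U^\perp$, which proves (iii). ∎

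### Proof of Proposition 1

*Upper bound.* Suppose that $g=1-\rho(\mu,\beta)>0$. By (4), $Q(g)\succeq g(2\mu\delta g-1)I$. Lemma 1 gives

$$2\mu\delta g<1,\qquad\text{hence}\qquad 2\mu\Delta<R/g. \tag{9}$$

Take $s=g/(2R)$. Then $s^2M\preceq(s/2)I$, so $Q(s)\preceq K-(s/2)I$. The second smallest eigenvalue of $Q(s)$ is positive, and therefore $2\beta\sigma_2>g/(4R)$.

The matrix $\chi(z)$ is positive definite as $z\to-\infty$ and is nonsingular for $z\le-1$. Hence $\chi(-1)=2I+4M-3K\succ0$. Its diagonal entries give

$$6\beta d_i<2+8\mu d_i\qquad\text{for all }i. \tag{10}$$

With (9), this yields $2\beta\Delta<2R/g$. Dividing the two bounds on $\beta$ gives $\gamma>g^2/(8R^2)$.

*Lower bound.* Let $c=(2\sigma_2\Delta)^{-1/2}$ and $s_0=\sqrt{\gamma/2}\le1$. For TB-ADM with this penalty,

$$M-K=c(D+A)\succeq0,\qquad M\preceq I/s_0,\qquad c\sigma_2=s_0.$$

Suppose that $z$ is nonreal and $\chi(z)v=0$ with $\|v\|_2=1$. Then $z$ and $\bar z$ are the roots of the real quadratic $v^*\chi(\cdot)v$. Hence

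$$|z|^2=\frac{v^*(M-K)v}{1+v^*Mv}\le\frac1{1+s_0}.$$

For real $z\notin[0,1]$, the matrix $\chi(z)=z(z-1)I+(z-1)^2(M-K)+z^2K$ is positive definite.

For $0<s<s_0$, we have $\mathbf 1^TQ(s)\mathbf 1<0$ and $Q(s)\succeq K-sI$. The latter matrix has $L-1$ positive eigenvalues, so $Q(s)$ is nonsingular. Thus every real eigenvalue of $\Phi$ other than $1$ lies in $[0,1/(1+s_0)]$.

We conclude that $\rho\le(1+s_0)^{-1/2}$. By concavity,

$$g_T\ge1-(1+s_0)^{-1/2}\ge(1-2^{-1/2})s_0\ge\sqrt\gamma/5.$$

The comparison $g_M\le15R\,g_T$ follows because $5\sqrt8<15$.

*The bound $1/2$.* If $\rho<1/2$, Lemma 1 applies with $s=1$. The diagonal matrix $Q(1)=2\mu D-I$ then has exactly one negative entry. So only one agent has the smallest degree. ∎

### Proof of Proposition 2

Put $\theta=(R+1)/(R-1)$. Apply Lemma 2 to the profile

$$m=2,\qquad w_0=0,\qquad w_k=\theta^{k-1}\quad(1\le k\le n),\qquad h_{n+1}=2w_n/R.$$

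Then $a_1=1$, and every other $a_k$ equals $R$. The two end layers are at distance at least $2n$ and contain a fraction less than $\theta^{1-n}$ of the agents. This gives Property 1 for large $n$. Property 2 follows from Lemmas 2 and 3.

For Property 3, define

$$\Theta(s)=p\alpha=pq+p(p-q)s^2.$$

Completing the square in (5) in two ways gives

$$E_k=\frac{(\alpha u_k-sv_k)^2+(\Theta-1)s^2v_k^2}{2\alpha}=\frac{(u_k-psv_k)^2+(\Theta-1)u_k^2}{2p}. \tag{11}$$

**Claim.** *If $8/(R-1)\le s\le1-\rho(\mu,\beta)$, then*

$$1-\min\{\Theta(s),1/\Theta(s)\}\le576\,s^{-2}e^{-3s(n-1)/4}. \tag{12}$$

We first collect some bounds. Proposition 1 gives $s\le1/2$, so $\alpha$ lies between $p$ and $q$. Since $2\mu\delta=p$, inequality (9) gives $ps<1$. Inequality (10), at an agent of degree $\delta$, gives $3\tau_0q<2+4p$. Therefore

$$p\le1\quad\Longrightarrow\quad\alpha<4. \tag{13}$$

Also $\theta-1=2/(R-1)\le s/4$, so $w_n\le e^{s(n-1)/4}$.

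*Case 1: $\Theta\le1$.* Here $\alpha<4$. This follows from (13) if $p\le1$, and from $\alpha\le1/p$ otherwise.

Every nonzero $f\in U$ that is supported on one arm and has $f_{n+1}=0$ satisfies $f^TQ(s)f>0$. Otherwise $f$ and its copy on the other arm would span a plane on which $Q(s)$ is nonpositive, contrary to Lemma 1.

Apply this to the indicator of an end layer. It gives $\alpha-2s+ps^2>0$, and hence $\alpha>s$. Thus $\xi=s/\alpha$ lies in $(s/4,1)$. Put

$$r=\frac{1-\xi}{1+\xi}\le e^{-2\xi}\le e^{-s/2}.$$

Now take $f_k=r^{k-1}$ for $k\le n$ on one arm, and zero elsewhere. For $k<n$ we have $\alpha u_k=sv_k$. By (11), $E_k\le0$ for these $k$. Since $v_1\ge1$, we also have $E_1\le-(1-\Theta)s^2/8$. On the last edge,

$$E_n=\tfrac12(\alpha-2s+ps^2)r^{2(n-1)}\le2e^{-s(n-1)}.$$

Positivity of $\sum_k w_kE_k$ gives $1-\Theta<16s^{-2}w_ne^{-s(n-1)}$, which implies (12).

*Case 2: $\Theta>1$.* Here $p>1/4$ by (13). Now put $\xi=ps\in(s/4,1)$, and again let $r=(1-\xi)/(1+\xi)\le e^{-s/2}$.

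The off-diagonal entries of $Q(s)$ are nonpositive. By the Perron–Frobenius theorem, its negative eigenvalue has a nonnegative eigenvector. The orthogonal projection $f$ of that vector onto the invariant space $U$ is nonzero and satisfies $f^TQ(s)f<0$.

All $E_k$ are nonnegative by (11). So (5) shows that $f_{n+1}\ne0$, and we normalize $f_{n+1}=1$. On at least one arm,

$$\sum_{k=1}^n w_kE_k<\frac{sH}2=sw_n\Bigl(1+\frac1R\Bigr)\le\frac98sw_n. \tag{14}$$

On this arm set $y_k=f_{k+1}-rf_k$. Then

$$u_k-\xi v_k=-(1+\xi)y_k,\qquad 1-r^nf_1=\sum_{k=1}^nr^{n-k}y_k.$$

Because $\theta-1<\xi$,

$$(1+\xi)^2(1-\theta r^2)=4\xi-(\theta-1)(1-\xi)^2\ge3\xi.$$

In particular $\theta r^2<1$, and the Cauchy–Schwarz inequality gives

$$(1-r^nf_1)^2\le\frac{\sum_kw_ky_k^2}{w_n(1-\theta r^2)}.$$

Combining these estimates with (11),

$$\sum_kw_kE_k\ge\frac{(1+\xi)^2}{2p}\sum_kw_ky_k^2\ge\frac32sw_n(1-r^nf_1)^2.$$

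By (14), $(1-r^nf_1)^2<3/4$. Hence $r^nf_1>1/8$, and so $f_1^2>e^{sn}/64$.

One of $|u_1|$ and $|v_1|$ is at least $|f_1|$, since $u_1+v_1=2f_1$. The two forms in (11), together with $1/4<p<1/s$, therefore give

$$E_1\ge(1-1/\Theta)\,s^2f_1^2/8.$$

Since $w_1=1$, inequality (14) yields $1-1/\Theta<576\,s^{-1}w_ne^{-sn}$. This implies (12) and proves the claim.

*Conclusion.* Suppose that $1-\rho(\mu,\beta)\ge16/(R-1)$. The claim applies at both $s_1=8/(R-1)$ and $2s_1$. So $\Theta(s_1)$ and $\Theta(2s_1)$ tend to $1$ as $n\to\infty$, uniformly over such parameters. Now

$$pq=\frac{4\Theta(s_1)-\Theta(2s_1)}3,\qquad p^2-pq=\frac{\Theta(2s_1)-\Theta(s_1)}{3s_1^2}.$$

Hence $p$ and $q$ tend uniformly to $1$. For large $n$, both are within less than $\eta$ of $1$. This is the contrapositive of Property 3. ∎

### Proof of Proposition 3

The upper bound follows from Proposition 1. For the lower bound, fix an integer $a\ge2$. We construct a graph with degree ratio $R$ such that

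$$\gamma\le\frac1{(Ra)^2},\qquad g_T\ge\frac1{2(a+1)}. \tag{15}$$

This suffices. The choice $a=\max\{2,\lceil1/(R\sqrt{\gamma_0})\rceil\}$ gives $\gamma\le\gamma_0$ and $a+1\le3/\min\{1,R\sqrt{\gamma_0}\}$.

*Construction.* Put

$$\theta=\frac{a+1}{a-1},\qquad \theta'=\frac{Ra+1}{Ra-1},\qquad n=n_1+2\ell+1,$$

where the positive integers $\ell$ and $n_1$ are chosen below, in that order. Use Lemma 2 with $\tau_0=1/2$, $m=1$, $w_0=1-1/a$ and $w_1=1$. Let $w_k/w_{k-1}$ equal $\theta$ for $2\le k\le n_1$ and $\theta'$ for $n_1<k\le n$. Let $h_{n+1}=w_n/(Ra)$. Then $a_k=a$ for $k\le n_1$ and $a_k=Ra$ for $k>n_1$, so the degree ratio is $R$.

*Eigengap.* Take $\ell$ consecutive layers among $n_1+1,\dots,n$. Set $f_k=w_k^{-1/2}$ on them and zero elsewhere. With $y=(\theta')^{-1/2}$, Lemma 2 gives

$$\frac{f^TK_0f}{f^Tf}\le\frac{\ell(1-y)^2+2}{2\ell(1-y^2)}.$$

As $\ell\to\infty$, the right side tends to

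$$\frac{1-y}{2(1+y)}<\frac{1-y^2}{2(1+y^2)}=\frac1{2Ra}.$$

Fix $\ell$ so that the quotient is at most $1/(2Ra)$. There are two such intervals of layers with no edge between them. The min–max principle gives $2\beta_0\sigma_2\le1/(2Ra)$. Since $2\beta_0\Delta=Ra/2$, the first bound in (15) follows.

*Convergence factor.* By (6), $\bar\chi$ is the right side of (7) plus the rank-one form $z(1-z)w_0f_1^2$. The first row of $B^{-1}$ is $(\zeta^{-1},\dots,\zeta^{-n},\zeta^{-n})$, and $z(1-z)=(1-\zeta^2)/4$. By the matrix determinant lemma, $\det\bar\chi$ is a nonzero constant times $z(z-1)\zeta^{2n}F(\zeta)$, where

$$F(\zeta)=1+\frac{w_0}2(1-\zeta^2)\sum_{k=1}^n\frac{\zeta^{-2k}}{w_k}-\frac{w_0}{H}\zeta^{-2n}.$$

Put $\zeta_0=a/(a+1)$, so that $\theta\zeta_0^2>1$. On $|\zeta|\ge\zeta_0$ we have $|(1-\zeta^2)\zeta^{-2k}|\le2\zeta_0^{-2k}$ for $k\ge1$. The numbers $H$ and $w_k$, for $k>n_1$, are at least $\theta^{n_1-1}$. With $\ell$ fixed, the last term of $F$ and the terms with $k>n_1$ are therefore $O((\theta\zeta_0^2)^{-n_1})$.

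The remaining terms form a geometric series. Summing it shows that, as $n_1\to\infty$,

$$F(\zeta)\ \longrightarrow\ \frac{a-1}{2a}\cdot\frac{\theta^2\zeta^2-1}{\theta\zeta^2-1}\qquad\text{uniformly on }|\zeta|\ge\zeta_0.$$

The limit is bounded away from zero on this set. So for large $n_1$, every root of $\det\bar\chi$ other than $0$ and $1$ has $|\zeta|<\zeta_0$. Such a root satisfies

$$|z|<\frac{1+\zeta_0}2=1-\frac1{2(a+1)}.$$

The eigenvalues from $U^\perp$ have modulus less than $1/\sqrt2<5/6$, by Lemma 2(iii). This proves (15). ∎

### Proof of Proposition 4

Layers $k$ and $k+1$ are joined by $w_k=h_kh_{k+1}$ edges. With $h_0=w_0=0$,

$$w_k-w_{k-1}=h_k(h_{k+1}-h_{k-1})=h_k.$$

So these numbers form a profile with $m=1$ and $H=L=\lfloor(n+2)^2/4\rfloor$. The diameter is $n$. For $c=1/2$ we have $M=D$ and $K=\Lambda/2$. Properties (i) and (ii) of Lemma 2 thus hold with $\nu=1$. By Lemma 3, the eigenvalues on $U\oplus U$ are $0$, $1$ and $1/2$, and the last has a single Jordan block of size $2n$.

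The matrix $A$ vanishes on $U^\perp$, and every layer with more than one agent has degree $d\ge2$. By (8), $\chi$ acts on the corresponding part of $U^\perp$ as

$$\varphi_d(z)=(1+d)(z^2-z)+d/2.$$

This polynomial has two distinct nonreal roots, with $|z|^2=d/(2d+2)<1/2$. Hence $\rho<1/\sqrt2$ and $\kappa=2n$. Since $n+2\ge2\sqrt L$, we get $\kappa\ge4\sqrt L-4$.

For the eigengap, let $f$ be the layer index minus its mean over the agents. Then $f^T\Lambda f=\sum_kw_k\le nL$, while $f^Tf$ has order $n^2L$. So $\sigma_2=O(1/n)$. Since $\Delta\ge n$, we obtain $\gamma=O(1/L)$.

Finally, let $|z|=3/4$. Then $|\zeta|\ge1/2$, so the entries of $B^{-1}$ have modulus at most $2^n$. The diagonal factor in (7) has an inverse of norm at most $2$. Thus $\|\bar\chi(z)^{-1}\|\le2(n+1)^24^n$. Passing to orthonormal coordinates on $U$ costs a factor of at most $\max_kh_k\le n+1$.

On $U^\perp$ we have $|\varphi_d(z)|\ge3(3/4-1/\sqrt2)^2>1/200$. Altogether $\|\chi(z)^{-1}\|\le2(n+1)^34^n$, and (3) gives the error bound. ∎
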